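\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\wz}{wz}
\DeclareMathOperator{\forest}{forest}
\DeclareMathOperator{\tour}{tour}
\DeclareMathOperator{\steiner}{steiner}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ball}{ball}

\title{Fair Nets: One Selection for Many Diversity Objectives\\
under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
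\maketitle

\begin{abstract}
Without constraints, one can select diverse data without deciding how to measure
diversity. At every sample size, farthest-first traversal is within a constant
factor of optimal for Max-Min diversity, for spanning-forest and tour objectives,
and for $k$-center clustering. We prove that such a universal selection survives
fairness constraints. Given points in a metric space and exact quotas for any
number of disjoint groups, we compute in deterministic polynomial time one ordered
fair set. Each of its prefixes approximates all these objectives within a constant
factor, among sets of the same size that exceed no quota. The same holds under any
matroid constraint. The diversity guarantees follow from one certificate, a
\emph{fair net}, which gives each group its own separation radius and covers the
group within a constant multiple of that radius, called the stretch. We show that
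stretch $2$ is always attainable, is optimal, and can be reached in polynomial time
for a fixed number of groups. For general matroids our polynomial-time stretch is
$411$. For overlapping groups with exact quotas, a universal selection need not
exist.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sample is often drawn once and then put to several uses. A city that places
air-quality sensors wants no two of them to be redundant, wants every resident to
live near one, and may install only the first few this year. These wishes
correspond to different objectives and different sample sizes. If the sample is
unconstrained, one algorithm serves them all. Farthest-first traversal, also
called GMM, repeatedly adds the point farthest from those already chosen. Each
prefix of its output is a $\frac12$-approximation for Max-Min
diversity~\cite{RRT,Tamir}, a $2$-approximation for $k$-center~\cite{Gonzalez},
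and a constant-factor approximation for the remote-tree, remote-cycle,
remote-$t$-trees and remote-$t$-cycles objectives~\cite{CH,HIKT}.

Now suppose that each district must receive a prescribed number of sensors.
Moumoulidou, McGregor and Meliou~\cite{MMM}, who introduced fairness constraints
to Max-Min diversification, showed that the natural fair version of GMM can be
arbitrarily bad. They also showed that an optimal fair clustering can have
arbitrarily poor diversity, and concluded that the two problems call for separate
treatment. They left the fair variants of other diversity objectives open.

\smallskip\noindent\textbf{Our focus.}
We ask whether fairness forces the user to commit to an objective and a sample
size, and we show that, up to constant factors, it does not. Let the universe
$\cU$ consist of disjoint groups $\cU_1,\dots,\cU_m$, and call a set \emph{fair}
if it has exactly $k_i$ points of each $\cU_i$. GMM is versatile because it builds
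a net: for some $\rho$, the selected points are $\rho$ apart and cover the
universe within distance $\rho$. A fair set with this property may not exist,
even approximately, since one group can be crowded while another is scattered.
We give each group with $k_i>0$ its own radius $\rho_i$ and ask for two things:
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item each selected point of $\cU_i$ is at distance at least $\rho_i$ from all
other selected points;
\item each point of $\cU_i$ is within $C\rho_i$ of a selected point \emph{whose
group has radius at most $\rho_i$}.
\end{itemize}
We call such a fair set a \emph{fair net of stretch $C$}. The emphasized condition
says that a crowded group is crowded only by groups that are no better off. We
prove that fair nets of constant stretch exist, can be computed, and recover the
guarantees of GMM listed above.

\subsection*{Contrast with prior work and related problems}

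Table~\ref{tab:prior} summarizes the comparison. To our knowledge, each earlier
algorithm under fairness constraints targets one of these objectives at one
sample size.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
 & \textbf{prior work} & \multicolumn{2}{c|}{\textbf{this paper} (one set, all prefixes)}\\
\cline{3-4}
\textbf{objective} & (one objective at a time) & fixed $m$ & any matroid\\
\hline
Max-Min & $1/(m+1)$ \cite{AMMM}; $1/4$ for fixed $m$ \cite{Ansari} & $1/6$ & $1/824$\\
Weitzman diversity & -- & $1/6$ & $1/824$\\
tree, cycle, Steiner tree & logarithmic \cite{GNR} & $1/26$ & $1/3298$\\
$t$-trees, $t$-cycles, all $t$ & -- & $1/26$ & $1/3298$\\
\hline
\end{tabular}
\caption{Polynomial-time approximation factors under fairness constraints. A dash
means that we know of no result. At a further factor $O(1/\eps)$ in diversity, the
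selected set is also a $(3+\eps)$-approximation for fair $k$-center.}
\label{tab:prior}
\end{table}

\smallskip\noindent\textbf{Fair Max-Min diversification.}
Addanki et al.~\cite{AMMM} improved the factor $\frac1{3m-1}$ of~\cite{MMM} to
$\frac1{m+1}$. Three recent papers remove $m$ from the factor, at a cost in running
time. Mahabadi et al.~\cite{MNS} obtain $\frac16$ in time doubly exponential in
$m$. Ansari et al.~\cite{Ansari} obtain $\frac14$ for fixed $m$ and $\frac12$ for
$m=2$. Mestre et al.~\cite{MTW} obtain $\frac14$ in time exponential in
$k=\sum_i k_i$. For Max-Min alone and fixed $m$, we do not improve on these
factors. Our general algorithm, however, is polynomial in $n$, $m$ and $k$, and
Max-Min is only one of the objectives that its output approximates.

\smallskip\noindent\textbf{Other diversity objectives.}
For the tree and cycle objectives under a matroid constraint, Ceccarello et
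al.~\cite{CPP} construct core-sets to be searched exhaustively. The framework of
Gupta et al.~\cite{GNR} gives a logarithmic factor for Steiner tree cost, and hence
for these two objectives. The $t$-trees objective interpolates between remote-tree
($t=1$) and Max-Min ($t=k-1$).

\smallskip\noindent\textbf{Fair $k$-center clustering.}
Chen et al.~\cite{CLLW} give a $3$-approximation under any matroid constraint,
with no guarantee on diversity. We show that any fair clustering can be made
diverse, for all our objectives at once, while its radius grows by a factor of at
most $1+\eps$.

\smallskip\noindent\textbf{Outline of contributions.}
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item We define fair nets for any matroid (Section~\ref{sec:def}). We show that a
fair net of stretch $C$, ordered by GMM, is an $\Omega(1/C)$-approximation at every
size for all objectives in Table~\ref{tab:prior}. This extends to every
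nonnegative, nondecreasing, symmetric concave function of the minimum spanning
tree's edge lengths (Section~\ref{sec:objectives}).
\item We prove that a fair net of stretch $2$ always exists and that $2$ is
optimal. The proof is a swap algorithm, which is polynomial for a fixed number of
disjoint groups (Section~\ref{sec:swap}).
\item We compute a fair net of stretch $411$ in deterministic polynomial time for
any matroid (Sections~\ref{sec:single} and~\ref{sec:sweep}).
\item We add the clustering guarantee, which completes our main result,
Theorem~\ref{thm:main} (Section~\ref{sec:center}).
\item We show that simultaneous approximation essentially characterizes matroids.
In particular, it fails for overlapping groups with exact quotas
(Section~\ref{sec:overlap}).
\end{itemize}

\section{Fair Nets: Background and Definition}\label{sec:def}

\subsection{Diversity Objectives}\label{sec:obj}

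Let $d$ be a pseudometric on a universe $\cU$ of $n$ points. In statements about
running time, distances are rational. We write $d(u,X)=\min_{x\in X}d(u,x)$, with
$d(u,\emptyset)=\infty$, and $\ball(v,a)=\{u:d(u,v)<a\}$. ``Within $a$'' means at
distance at most $a$. A set is \emph{$a$-separated} if its points are pairwise at
distance at least $a$. For a vector $x$ we write $x(A)=\sum_{u\in A}x_u$.

The following objectives are defined for a set $X$ of $j\ge2$ points and for
$1\le t<j$. All are to be maximized.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item $\diver(X)$ is the smallest distance between two points of $X$ (Max-Min).
\item $\wz(X)$ is the maximum of $\sum_{i\ge2}d(x_i,\{x_1,\dots,x_{i-1}\})$ over
orderings of $X$ (Weitzman diversity~\cite{Weitzman}).
\item $\forest_t(X)$ is the least length of a spanning forest of $X$ with at most
$t$ trees. It equals the sum of the $j-t$ shortest edges of a minimum spanning tree.
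\item $\tour_t(X)$ is the least total length of at most $t$ closed tours that
partition $X$. Tours on one or two points are allowed.
\item $\steiner(X)$ is the least length of a tree in $\cU$ that contains $X$.
\item $\psi(e(X))$, where $e(X)$ lists the edge lengths of a minimum spanning tree
and $\psi:\mathbb{R}_{\ge0}^{j-1}\to\mathbb{R}_{\ge0}$ is symmetric, concave and
nondecreasing. The geometric and harmonic means are examples.
\end{itemize}
The clustering radius $\cov(X)=\max_{u\in\cU}d(u,X)$ is to be minimized.

\subsection{Fairness as a Matroid}

Throughout, $\cM$ is a matroid on $\cU$ of rank $k\ge2$, given by an independence
oracle. Under fairness constraints, a set is independent if it exceeds no quota,
and the bases are the fair sets. The span of an independent set consists of the
set itself and all groups whose quotas it fills.

A \emph{flat} is a set equal to its span. A set $A$ is \emph{independent modulo}
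$F$ if $\rk(A\cup F)=|A|+\rk(F)$. For flats $F'\subseteq F$, a \emph{base of $F$
modulo $F'$} is a maximal subset of $F$ that is independent modulo $F'$. We use
three standard facts~\cite{Schrijver}.
\begin{description}[itemsep=1pt,topsep=2pt]
\item[Intersection (Edmonds).] For two matroids on $E$, the largest common
independent set has size $\min_{A\subseteq E}\,[\rk_1(A)+\rk_2(E\setminus A)]$. The
set and a minimizer can be found in polynomial time.
\item[Induction (Rado).] Given disjoint cells of elements, the sets of cells that
have an independent system of representatives form a matroid.
\item[Union.] The unions of two independent sets form a matroid, with a
polynomial-time oracle.
\end{description}

\subsection{Fair Nets}

For a set $S$ with radii $\rho:S\to\mathbb{R}_{\ge0}$, let $S_{>r}$ and $S_{\le r}$
denote the points of radius greater than $r$ and at most $r$.

\begin{definition}
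A base $S$ with radii $\rho$ is a \emph{fair net of stretch $C$} if
\begin{enumerate}[label=\textup{(N\arabic*)},itemsep=1pt,topsep=2pt,leftmargin=*]
\item $d(s,s')\ge\rho(s)$ for all distinct $s,s'\in S$, and
\item $d(u,S_{\le r})\le Cr$ for all $r\ge0$ and all $u\in\cU\setminus\spn(S_{>r})$.
\end{enumerate}
\end{definition}

For fairness constraints, taking $\rho_i$ to be the least radius in $S\cap\cU_i$
gives the description in Section~\ref{sec:intro}. For $m=1$, the output $S$ of GMM
with $\rho\equiv\diver(S)$ has stretch $1$.

Both of our constructions run in the opposite direction to GMM. They fix the most
crowded points first, in layers.

\begin{lemma}\label{lem:layers}
Let $\cU=F_0\supseteq\dots\supseteq F_p=\spn(\emptyset)$ be flats and let
$0\le r_1\le\dots\le r_p$. Let $B_i$ be a base of $F_{i-1}$ modulo $F_i$, and put
$L_i=B_1\cup\dots\cup B_i$. Suppose that for every $i$:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
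\item each point of $B_i$ is at distance at least $r_i$ from the other points of $L_i$;
\item each point of $F_{i-1}\setminus F_i$ is within $Cr_i$ of $L_i$.
\end{enumerate}
Then $S=L_p$, with radius $r_i$ on $B_i$, is a fair net of stretch $C$.
\end{lemma}

\begin{proof}
For each $i$, the set $S\setminus L_i$ is a base of $F_i$. For (N1), apply (a) to
whichever of the two points lies in the later layer. For (N2), let $i$ be the last
index with $r_i\le r$, or $0$ if there is none. Then $S_{\le r}=L_i$ and
$\spn(S_{>r})=F_i$. A point outside $F_i$ lies in $F_{h-1}\setminus F_h$ for some
$h\le i$, and (b) applies.
\end{proof}

\section{Approximating Diversity with a Fair Net}\label{sec:objectives}

\noindent\textbf{Algorithm and intuition.}
Let $S$ be a fair net of stretch $C$. Run GMM on $S$ alone, to get an ordering
$s_1,\dots,s_k$. Put $S_j=\{s_1,\dots,s_j\}$ and $g_j=d(s_j,S_{j-1})$. Then
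$\diver(S_j)=g_j$, and every point of $S$ is within $g_j$ of $S_{j-1}$.

At any scale $r$, a competing independent set has at most $|S_{>r}|$ points in
$\spn(S_{>r})$. We cannot locate these points, but $S$ has as many isolated points
of its own. All other points of the competitor lie close to the rest of $S$. The
next lemma passes this property to prefixes.

\smallskip\noindent\textbf{Approximation-factor analysis.}

\begin{lemma}\label{lem:prefix}
Let $2\le j\le k$ and $r\ge g_j$. Then $S_{>r}\subseteq S_{j-1}$, and every point
outside $\spn(S_{>r})$ is within $(C+1)r$ of $S_{j-1}\setminus S_{>r}$.
\end{lemma}

\begin{proof}
Each $s\in S\setminus S_{j-1}$ is within $r$ of some $s'\in S_{j-1}$. By (N1), both
have radius at most $r$. This proves the first claim, and shows that all of
$S_{\le r}$ is within $r$ of $S_{j-1}\setminus S_{>r}$. Now apply (N2).
\end{proof}

\begin{theorem}\label{thm:objectives}
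Let $S$ be a fair net of stretch $C$, ordered by GMM. For every $2\le j\le k$ and
every independent set $O$ of size $j$,
\[
f(S_j)\ge \frac{f(O)}{2C+2}\quad\text{for } f\in\{\diver,\wz\},
\qquad\text{and}\qquad f(S_j)\ge \frac{f(O)}{8C+10}
\]
for every other diversity objective $f$ of Section~\ref{sec:obj}.
\end{theorem}

\begin{proof}
\emph{Max-Min.} Take $r=g_j$ and $q=|S_{>r}|$. At least $j-q$ points of $O$ lie
outside $\spn(S_{>r})$. By Lemma~\ref{lem:prefix}, each is within $(C+1)g_j$ of one
of $j-1-q$ points. Two of them share a point, so $\diver(O)\le(2C+2)g_j$.

\emph{Weitzman diversity.} Fix an ordering of $O$, and let $\tau_i$ be the
$(i-1)$-st largest term of its sum, for $2\le i\le j$. The first point and the
points giving the $i-1$ largest terms form a $\tau_i$-separated independent set of
size $i$. Hence $\tau_i\le(2C+2)g_i$. Finally, $\sum_{i=2}^j g_i\le\wz(S_j)$.

\emph{Forests, tours and Steiner trees.} Let $\cT$ be a spanning forest of $S_j$
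with exactly $t$ trees and length $\phi=\forest_t(S_j)$. Its $j-t$ edges each have
length at least $g=g_j$. Let $d'$ be the shortest-path pseudometric obtained from
$d$ by giving the edges of $\cT$ length zero.

Fix $r\ge g$. Suppose $S_{>r}$ contains $b(r)$ isolated vertices of $\cT$ and
$a(r)$ other vertices. At most $a(r)+b(r)$ points of $O$ lie in $\spn(S_{>r})$. By
Lemma~\ref{lem:prefix}, each remaining point is within $(C+1)r$ of one of at most
$t-b(r)$ trees. So the graph on $O$ that joins pairs with $d'\le2(C+1)r$ has at
most $t+a(r)$ components. By (N1), $a(r)$ is at most twice the number of edges of
$\cT$ longer than $r$. Therefore $\int_g^\infty a(r)\,dr\le2(\phi-(j-t)g)$.

Let $c(\tau)$ count the components of $O$ when pairs with $d'\le\tau$ are joined.
By Kruskal's algorithm, the least $d'$-length of a forest on $O$ with $t$ trees is
\[
\int_0^\infty\max\{c(\tau)-t,0\}\,d\tau
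\;\le\;2(C+1)\Big((j-t)g+\int_g^\infty a(r)\,dr\Big)\;\le\;4(C+1)\phi .
\]
Replace each edge of this forest by its shortest path, and add $\cT$. The resulting
graph has $d$-length at most $(4C+5)\phi$, and $O$ meets at most $t$ of its
components. Doubling its edges and shortcutting gives
\[
\forest_t(O)\le\tour_t(O)\le(8C+10)\forest_t(S_j)\le(8C+10)\tour_t(S_j).
\]
For $t=1$, the same graph gives $\steiner(O)\le(4C+5)\phi\le(8C+10)\steiner(S_j)$.

\emph{Concave functions.} Let $\alpha=8C+10$. We have shown that, for every $\ell$,
the $\ell$ smallest entries of $\alpha\,e(S_j)$ have at least the sum of the $\ell$
smallest entries of $e(O)$. By the standard weak-majorization
inequality~\cite{MOA}, $\psi(e(O))\le\psi(\alpha\,e(S_j))$ for every symmetric,
concave, nondecreasing $\psi$. Concavity and $\psi(0)\ge0$ bound the right side by
$\alpha\,\psi(e(S_j))$.
\end{proof}

\section{Constructing Fair Nets}\label{sec:construct}

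\subsection{Fair Net Selection: Optimal Stretch}\label{sec:swap}

\noindent\textbf{Algorithm and intuition.}
\textsc{Net-Swap} (Algorithm~\ref{alg:swap}) tries to move a most crowded point
away from the others. When it fails, the points it examined become the next layer.
The search follows Haxell's alternating-tree argument~\cite{Haxell}, which Mestre
et al.~\cite{MTW} applied to fair Max-Min diversification at a single scale.

The algorithm keeps the union $L$ of the layers so far, a flat $F$, and a base $Q$
of $F$. The \emph{gap} of $q\in Q$ is its distance to $(L\cup Q)\setminus\{q\}$. A
phase begins by setting $r$ to the least gap and choosing a point $q$ with gap $r$.
Points of $Q$ with gap $r$ are \emph{tight}. The \emph{blockers} of a point $x$ are
the points of $Q$ within $r$ of $x$.

For a sequence $x_1,\dots,x_\ell$, let $D_{-1}=\emptyset$ and $D_0=\{q\}$, and
obtain $D_i$ from $D_{i-1}$ by adding the blockers of $x_i$. The sequence is a
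\emph{chain} if every $x_i$ with $i<\ell$ has a blocker and, for all $i$,
\begin{equation}\label{eq:chain}
x_i\in F\setminus\spn(Q\setminus D_{i-1})
\qquad\text{and}\qquad d(x_i,L\cup D_{i-1})>2r .
\end{equation}
For fairness constraints we make one change. Whenever a point enters some $D_i$,
all points of $Q$ in its group enter with it.

\begin{algorithm}[t]
\caption{\textsc{Net-Swap}: a fair net of stretch $2$}\label{alg:swap}
\small
\begin{algorithmic}[1]
\State $L\gets\emptyset$; \ $F\gets\cU$; \ $Q\gets$ any base
\While{$Q\ne\emptyset$} \Comment{one phase}
  \State $r\gets$ the least gap; \ $q\gets$ a tight point; \ $\ell\gets0$
  \Loop
    \If{$\ell\ge1$ and $x_\ell$ has no blocker} \Comment{swap}
      \State $j\gets$ the least index with $x_\ell\notin\spn(Q\setminus D_j)$
      \State $y\gets q$ if $j=0$, else a blocker of $x_j$ such that $Q-y+x_\ell$ is a base of $F$
      \State $Q\gets Q-y+x_\ell$; \ $\ell\gets j$
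      \State end the phase if the number of tight points dropped
    \ElsIf{some $x_{\ell+1}$ satisfies \eqref{eq:chain}} \Comment{extend}
      \State append it to the chain
    \Else \Comment{freeze}
      \State output the layer $D_\ell$ with radius $r$
      \State $L\gets L\cup D_\ell$; \ $Q\gets Q\setminus D_\ell$; \ $F\gets\spn(Q)$; \ end the phase
    \EndIf
  \EndLoop
\EndWhile
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Analysis.}
Consider a swap, and write $x=x_\ell$. By \eqref{eq:chain}, $j\le\ell-1$. The
unique circuit of $Q+x$ avoids $D_{j-1}$ and meets $D_j$, so a valid $y$ exists.
(For fairness constraints, the group of $x$ entered $D_j$ through $q$ or through a
blocker of $x_j$, and that point serves as $y$.) Since $d(x,L\cup Q)>r$, the swap
creates no gap below $r$ and no new tight point. If $j=0$, it removes the tight
point $q$ and the phase ends.

Suppose $j\ge1$. Each $x_i$ with $i\le j$ is within $r$ of $D_{\ell-1}$, so
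$d(x,x_i)>r$ by \eqref{eq:chain}. Thus $x$ does not become a blocker of $x_i$. The
sets $D_0,\dots,D_{j-1}$ are unchanged. So is $\spn(Q\setminus D_i)$ for $i<j$,
because the circuit avoids $D_{j-1}$. Hence $x_1,\dots,x_j$ is still a chain, and
its only change of blockers is that $x_j$ has lost $y$.

Let $b_i$ be the number of blockers of $x_i$. Within a phase, every swap and every
extension lexicographically decreases $(b_1,\dots,b_\ell,\infty)$. By
\eqref{eq:chain} the blockers of $x_i$ lie outside $D_{i-1}$, so $\ell\le k$ and
the phase ends. From one phase to the next, either $r$ increases, or $r$ stays the
same and there are fewer tight points. So there are at most $n^2k$ phases, and the
radii of the layers are nondecreasing.

When a layer is frozen, all gaps are at least $r$. This is condition (a) of
Lemma~\ref{lem:layers}. Since the chain cannot be extended, every point of
$F\setminus\spn(Q\setminus D_\ell)$ is within $2r$ of $L\cup D_\ell$. This is
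condition (b) with $C=2$.

\smallskip\noindent\textbf{Running-time analysis.}
For fairness constraints, each $x_i$ with $i<\ell$ brings a new group into $D_i$.
So $\ell\le m$, and a phase has at most $(k+2)^{m+1}$ steps.

\smallskip\noindent\textbf{Optimality.}
We use a graph of Szab\'o and Tardos~\cite{ST}, with the metric of~\cite{MTW}. Take
three copies of $K_{2,2}$ with sides $A_i,A_i'$ for $i=1,2,3$. Adjacent points are
at distance $1$, points on one side at distance $2$, and points of different copies
at distance $4$. There are four groups, each with quota $1$. Two are formed by
adding one point of $A_1$ to $A_2$ and the other to $A_2'$. The other two are
formed in the same way from $A_1'$, $A_3$ and $A_3'$.

A fair set with no adjacent points could not meet both $A_2$ and $A_2'$, so it
would meet $A_1$. Likewise it would meet $A_1'$, a contradiction. Thus every fair
net has two adjacent points, and both lie in $S_{\le1}$. Let $p=|S_{\le1}|$. If
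$C<2$, then (N2) with $r=1$ says that the closed neighborhoods of these $p$ points
cover their $p$ groups, which have $3p$ points. This is impossible, since each
neighborhood has three points and two of them overlap. We have proved the
following.

\begin{theorem}\label{thm:two}
Every matroid on a finite pseudometric space has a fair net of stretch $2$. The
constant $2$ is optimal, already for four disjoint groups. For $m$ disjoint groups,
\textsc{Net-Swap} finds such a net in time $k^{O(m)}n^{O(1)}$.
\end{theorem}

\subsection{Fair Net Selection: Any Matroid, One Scale}\label{sec:single}

For general matroids we have no polynomial bound on a phase of \textsc{Net-Swap}.
We replace it by the following dichotomy. Put $\beta=136$.

\begin{lemma}[\textsc{Split}]\label{lem:split}
Given a flat $F$, a set $W\subseteq F$ and $r>0$, one can find in polynomial time
either
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
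\item an $r$-separated base of $F$ contained in $W$, or
\item a flat $F'\subsetneq F$ and a set $P\subseteq W$, independent modulo $F'$,
such that every point of $W\setminus F'$ is within $\beta r$ of $P$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Algorithm and intuition.}
We solve the ball linear program of Addanki et al.~\cite{AMMM}. If it is
infeasible, its dual gives (b). Otherwise we round it to get (a). Where the
fractional solution is sparse, a recursion keeps the chosen points apart. Where it
is dense, it falls into clusters that matroid intersection can handle. The
difficulty lies at the cluster boundaries. We resolve it by rounding to \emph{two}
bases at once, which leaves at most one point in each boundary ring.

We begin with the sparse case. The geometric growth in its recursion is an idea
from local search for max-min allocation~\cite{AKS,DRZ}.

\begin{lemma}\label{lem:sparse}
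Let $\cN$ be a matroid of rank $\kappa$ on a pseudometric space $E$, and let
$\sigma>0$. Suppose some $y\in\mathbb{R}^E_{\ge0}$ satisfies
\[
y(E\setminus A)\ge\kappa-\rk_{\cN}(A)\ \text{ for all }A\subseteq E,
\qquad y(\ball(v,2\sigma))\le\tfrac23\ \text{ for all }v\in E .
\]
Then a $\sigma$-separated base of $\cN$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Call $T$ \emph{good} if it is independent and $\sigma$-separated. Its
\emph{deficiency} is $\kappa-|T|$. We give a procedure $\textsc{Grow}(T,Z)$. Its
input is a good set $T$ of deficiency $h\ge1$ and a set $Z\subseteq E$ with
$|Z|\le\frac54h$. Its output is a good set $T'$ such that
\[
T\subseteq\spn(T'),\qquad |T'|\ge|T|+h/100,\qquad
d(v,Z)\ge2\sigma\ \text{ for all }v\in T'\setminus T .
\]
At most $\kappa$ calls with $Z=\emptyset$ then turn the empty set into the required
base. The procedure is as follows.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
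\item Build a set $X$ of $\lceil h/10\rceil$ points. Start from $X=\emptyset$, and
repeatedly add a point outside $\spn(T\cup X)$ at distance at least $2\sigma$ from
$Z\cup X$.
\item Let $Y=\{s\in T:d(s,X)<\sigma\}$ and $T^-=T\setminus Y$. While the deficiency
of $T^-$ exceeds $h+|X|-h/50$, replace $T^-$ by $\textsc{Grow}(T^-,Z\cup X)$.
\item Take a maximal $Y'\subseteq Y$ with $T^-\cup Y'$ independent, and let
$X'=\{x\in X:d(x,Y')\ge\sigma\}$. Extend $T^-\cup Y'$ to a maximal independent
subset $T'$ of $T^-\cup Y'\cup X'$.
\end{enumerate}

Step 1 always finds a point. Indeed, while $|X|<h/10$, the mass outside
$\spn(T\cup X)$ is at least $h-|X|>0.9h$. The balls around $Z\cup X$ have mass at
most $\frac23(\frac54h+\frac1{10}h)=0.9h$.

A recursive call has deficiency $h'>h+|X|-h/50\ge1.08h$. Its input is valid, since
$|X|\ge h/10$ gives $\frac54h'\ge\frac54h+|X|\ge|Z\cup X|$. Deficiencies never
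exceed $\kappa$, so by downward induction on $h$ we may assume that these calls are
correct.

After Step 2, $T^-$ spans $T\setminus Y$, and its new points are at distance at
least $2\sigma$ from $Z\cup X$. They are therefore at distance more than $\sigma$
from $Y$. Hence $T'$ is good, spans $T\cup X'$, and has all its new points at
distance at least $2\sigma$ from $Z$. If $|T^-|+|Y'|\ge|T|+h/100$, we are done.
Otherwise, $|T^-|\ge|T|-|X|+h/50$ gives $|Y'|<|X|-h/100$. As $X$ is
$2\sigma$-separated, each point of $Y'$ excludes at most one point of $X$ from
$X'$. So $|X'|>h/100$. Since $T\cup X'$ is independent, $|T'|\ge|T|+h/100$.

It remains to count calls. We claim that a call with deficiency $h$ causes at most
$2(\kappa/h)^{30}$ calls, itself included. Each call in Step 2 multiplies the
deficiency of $T^-$ by at most $0.99$. Numbering these calls $i=0,1,\dots$ from the
last, the $i$-th has deficiency at least $1.08h/0.99^{i}$. By induction the total
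is at most
\[
1+2(\kappa/h)^{30}\cdot\frac{1.08^{-30}}{1-0.99^{30}}
\;\le\;1+(\kappa/h)^{30}\;\le\;2(\kappa/h)^{30}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Let $W\subseteq\cU$ and $r>0$. Let $x$ be a convex combination of bases of $W$ with
$x(\ball(v,34r))\le1$ for all $v\in W$. Given $x$, an $r$-separated base of $W$ can
be found in polynomial time.
\end{lemma}

\begin{proof}
We work inside $W$, and write $\kappa=\rk(W)$.

\emph{Clusters.} Call $v$ \emph{heavy} if $x(\ball(v,4r))>\frac13$. Join two heavy
points if their distance is less than $10r$. Suppose a shortest path in this graph
had five vertices $v_0,\dots,v_4$. The balls of radius $4r$ around $v_0,v_2,v_4$
would be disjoint, lie in $\ball(v_2,24r)$, and have total mass above $1$. So every
component $K$ has diameter less than $30r$, and $\{u:d(u,K)<4r\}$ has mass at most
$1$.

We can therefore choose $a_K\in\{0,2r\}$ so that the \emph{ring}
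$\{u:a_K<d(u,K)<a_K+2r\}$ has mass at most $\frac12$. The \emph{core} of $K$ is
$\{u:d(u,K)\le a_K\}$, and its \emph{cluster} is the union of the core and the
ring. Points in no cluster are \emph{light}. No light point is heavy. Distinct
clusters are at least $2r$ apart, and light points are at least $2r$ from every
core.

\emph{Doubling.} Replace each point by two parallel copies at distance zero, and
let $\cM_2$ be the union of the resulting matroid with itself. Giving each copy of
$v$ the value $x_v$ yields a convex combination $\hat x$ of bases of $\cM_2$, of
total mass $2\kappa$. Let $E$ be the set of copies of light points, and $H$ the set
of all other copies. Let $\mathcal{L}$ be the laminar matroid on $H$ that allows at
most two elements per cluster and at most one per ring. By the mass bounds above,
$\hat x(H')\le\rk_{\mathcal L}(H')$ for all $H'\subseteq H$.

For $A\subseteq E$, let $f(A)$ be the largest size of an $\cM_2$-independent set
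$D\subseteq A\cup H$ such that $D\cap H$ is independent in $\mathcal L$. By matroid
intersection, $f$ is computable in polynomial time and
\[
f(A)=\min_{H'\subseteq H}\ \big[\rk_{\cM_2}(A\cup H')+\rk_{\mathcal L}(H\setminus H')\big].
\]
Taking the union and intersection of the minimizers for two sets shows that $f$ is
submodular. It is also integral and nondecreasing, and it grows by at most one per
element. So $f(A)-f(\emptyset)$ is the rank function of a matroid $\cN$ on $E$. If
$H'$ is a minimizer for $A$, then
\[
2\kappa=\hat x(A\cup H')+\hat x(H\setminus H')+\hat x(E\setminus A)
\le f(A)+\hat x(E\setminus A).
\]
Hence $f(E)=2\kappa$, and the restriction $y$ of $\hat x$ to $E$ satisfies the
first condition of Lemma~\ref{lem:sparse}. It satisfies the second with
$\sigma=2r$, because no light point is heavy. The lemma gives a $2r$-separated
$A\subseteq E$ with $f(A)=2\kappa$. Let $D$ attain $f(A)$. Then $D$ is a disjoint
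union of two bases.

\emph{Halving.} Join two elements of $D$ if their distance is less than $r$. We
claim that every component has at most two elements. A light element can be
adjacent only to ring elements. It is adjacent to at most one, since each ring
holds at most one element and clusters are $2r$ apart. That ring element has no
other neighbor, because any such neighbor would be less than $2r$ from the light
element, while a second light element, a core element, or an element of another
cluster is excluded by the separations above. A component with no light element
lies in one cluster, which holds at most two elements. This proves the claim.

The vector that is $\frac12$ on $D$ thus satisfies the rank inequalities of two
matroids: the given one, with parallel copies, and the one that allows one element
per component. Its total is $\kappa$. By matroid intersection we find a base with
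at most one element per component, and this base is $r$-separated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\kappa=\rk(F)$. If $\kappa=0$, return the empty base. If $\rk(W)<\kappa$,
return $F'=\spn(W)$ and $P=\emptyset$. Otherwise minimize
$\max_{v\in W}x(\ball(v,34r))$ over convex combinations $x$ of bases of $W$. This
program and its dual can be solved in polynomial time by the ellipsoid
method~\cite{GLS}. If the value is at most $1$, Lemma~\ref{lem:round} gives (a).

Otherwise the dual gives a probability vector $z$ on $W$ such that every base of
$W$ has weight more than $1$ under $w_u=z(\ball(u,34r))$. Scan $W$ in order of
nonincreasing weight, and keep a point if it is at distance at least $68r$ from all
points kept so far. The kept set $N$ has at most one point in each ball of radius
$34r$, so $w(N)\le1$. Let $W_\tau=\{u\in W:w_u\le\tau\}$. The greedy formula for a
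minimum-weight base gives
\[
\int_0^\infty|N\setminus W_\tau|\,d\tau=w(N)\le1<\int_0^\infty(\kappa-\rk(W_\tau))\,d\tau .
\]
So $\rk(W_\tau)+|N\setminus W_\tau|<\kappa$ for some $\tau$. By the scanning order,
each point of $W^+=W\setminus W_\tau$ is less than $68r$ from $N\setminus W_\tau$.
We can thus partition $W^+$ into $|N\setminus W_\tau|$ parts of diameter at most
$\beta r$.

Let $J\subseteq W^+$ be a largest set that is independent modulo $W_\tau$ and has
at most one point per part. Let $A\subseteq W^+$ be a minimizer in the intersection
theorem. Equality in that theorem means that $J\cap A$ spans $A$ modulo $W_\tau$,
and that $J\setminus A$ meets every part that $W^+\setminus A$ meets. Return
$F'=\spn(W_\tau\cup A)$ and $P=J\setminus A$. Then
$\rk(F')\le\rk(W_\tau)+|J|<\kappa$, the set $P$ is independent modulo $F'$, and
every point of $W\setminus F'$ shares a part with a point of $P$.
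\end{proof}

\subsection{Fair Net Selection: Any Matroid, All Scales}\label{sec:sweep}

\noindent\textbf{Algorithm and intuition.}
\textsc{Net-Sweep} (Algorithm~\ref{alg:sweep}) holds a $\sigma$-separated base $Q$
of the current flat and asks \textsc{Split} for a better-separated one. Each failure
removes part of the flat and supplies points that cover it. The new layer must stay
close to these points and must also be separated. A round can have up to $k$
failures, so we cannot afford to lose separation or coverage at each one. The next
lemma lets us pay once per round.

Let $P$ and $Q$ be $\sigma$-separated sets. Join distinct points of $P\cup Q$ whose
distance is less than $\sigma/2$, and call the components \emph{cells}. A cell has
at most two points. Otherwise three points would be pairwise closer than $\sigma$,
and two of them would lie in $P$ or two in $Q$. A set with at most one point per
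cell is $\sigma/2$-separated.

\begin{lemma}[\textsc{Merge}]\label{lem:merge}
Consider a matroid that is spanned by $Q$. Let $B_0\subseteq P\cup Q$ be
independent, with at most one point per cell. In polynomial time one can find a
base $B\subseteq P\cup Q$, with at most one point per cell, that meets every cell
met by $B_0$.
\end{lemma}

\begin{proof}
The points of $Q$ lie in distinct cells, so the matroid induced on the cells has
full rank. The cells met by $B_0$ are independent in it. Extend them to a base of
the induced matroid and take independent representatives, using matroid
intersection for both steps.
\end{proof}

Let $d_{\min}$ and $d_{\max}$ be the least and greatest positive distances. (If
there are none, any base with zero radii is a fair net.) The scales are
$\sigma_0=0$, $\sigma_1=d_{\min}/(2\beta)$, and $\sigma_{i+1}=\frac32\sigma_i$ for
$i\ge1$.

\begin{algorithm}[t]
\caption{\textsc{Net-Sweep}: a fair net for any matroid}\label{alg:sweep}
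\small
\begin{algorithmic}[1]
\State $L\gets\emptyset$; \ $F\gets\cU$; \ $Q\gets$ any base
\For{$i=0,1,\dots$ while $\rk(F)>0$} \Comment{one round}
  \State $\sigma\gets\sigma_i$; \ $\sigma'\gets\sigma_{i+1}$; \ $F'\gets F$; \ $P\gets\emptyset$; \ $B\gets\emptyset$
  \Loop
    \State $W\gets\{u\in F':d(u,L\cup B)\ge\sigma'\}$
    \If{$\textsc{Split}(F',W,\sigma')$ returns a base $Q'$} leave the loop \EndIf
    \State let $(F'',P')$ be the flat and the set that it returned
    \State $P''\gets$ a maximal $\sigma$-separated subset of $P'$
    \State $P\gets P\cup P''$; \ $F'\gets F''$
    \State $B\gets$ the result of \textsc{Merge} on $B_0=B\cup P''$, in $F$ modulo $F'$
  \EndLoop
  \State output the layer $B$ with radius $\sigma/2$
  \State $L\gets L\cup B$; \ $F\gets F'$; \ $Q\gets Q'$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
For any matroid, \textsc{Net-Sweep} computes a fair net of stretch $3\beta+3=411$
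in deterministic polynomial time.
\end{theorem}

\begin{proof}
Each round starts with a $\sigma$-separated base $Q$ of $F$ at distance at least
$\sigma$ from $L$. This is trivial in round $0$, and afterwards it follows from the
definition of $W$. Call a cell \emph{occupied} if $B$ meets it. The inner loop
maintains three invariants.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $P$ is $\sigma$-separated, is at distance at least $\sigma$ from $L$, and lies
in occupied cells.
\item $B\subseteq P\cup Q$ is a base of $F$ modulo $F'$ with at most one point per
cell.
\item Once occupied, a cell stays unchanged and occupied for the rest of the round.
\end{enumerate}
To see this, note that $P''$ is at distance at least $\sigma'$ from $L\cup B$. Its
distance from the occupied cells is thus at least $\sigma'-\sigma/2$, which is
positive and at least $\sigma$. So $P\cup P''$ is $\sigma$-separated, the occupied
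cells are unchanged, and $B\cup P''$ has at most one point per cell. The set
$B\cup P''$ is independent modulo $F''$, because $P''\subseteq F'$ is independent
modulo $F''$ and $B$ is independent modulo $F'$. Lemma~\ref{lem:merge} now restores
the invariants.

We check the conditions of Lemma~\ref{lem:layers}. The final $B$ is
$\sigma/2$-separated and at distance at least $\sigma$ from $L$, which is (a). For
(b), consider the iteration in which a point $u$ leaves $F'$. If $u\notin W$, then
$u$ is within $\sigma'$ of $L$ or of an occupied cell. If $u\in W$, then $u$ is
within $\beta\sigma'+\sigma$ of $P''$, whose cells become occupied. By (iii), at the
end of the round
\[
d(u,L\cup B)\le\beta\sigma'+\tfrac32\sigma .
\]
In round $0$ this bound is less than $d_{\min}$, so the distance is zero. In later
rounds it equals $(3\beta+3)\,\sigma/2$.

Each failure lowers the rank of $F'$, so a round makes at most $k+1$ calls to
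\textsc{Split}. Suppose $\sigma'>d_{\max}$. Since $L\cup B\cup Q'$ has $k\ge2$
points, and each point of $Q'$ is at distance at least $\sigma'$ from the others,
$Q'$ is empty. So the algorithm stops after $O(1+\log(d_{\max}/d_{\min}))$ rounds.
\end{proof}

\section{Adding Fair $k$-Center Clustering}\label{sec:center}

\noindent\textbf{Algorithm and intuition.}
A fair net may cover a scattered group only within a large radius. To repair this,
we keep the points of small radius and merge the others with a given clustering.

\begin{lemma}\label{lem:cap}
Let $S$ be a fair net of stretch $C\ge\frac32$, let $O$ be a base, and let
$\eps>0$. In polynomial time one can find a fair net $S'$ of stretch
$2C(1+1/\eps)$ with $\cov(S')\le(1+\eps)\cov(O)$.
\end{lemma}

\begin{proof}
Put $R=\cov(O)$, $\theta=\eps R/C$, $L=S_{\le\theta}$, $Q=S_{>\theta}$ and
$F=\spn(Q)$. By (N1), $Q$ is $\theta$-separated and at distance at least $\theta$
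from $L$. Let $P$ be a maximal $\theta$-separated subset of
$\{o\in O\cap F:d(o,L)\ge\theta\}$. Apply Lemma~\ref{lem:merge} in $F$, with
$\sigma=\theta$ and $B_0=P$, to get a base $B$ of $F$. Then $S'=L\cup B$ is a base.

A point of $O\setminus F$ is within $C\theta$ of $L$, by (N2). A point of $O\cap F$
is within $\theta$ of $L\cup P$, and hence within $\frac32\theta$ of $S'$.
Therefore $\cov(S')\le R+C\theta=(1+\eps)R$.

Give radius $\min\{\rho(s),\theta/2\}$ to each $s\in L$, and radius $\theta/2$ to
the points of $B$. Since $B$ is $\theta/2$-separated and at distance at least
$\theta$ from $L$, (N1) holds. For $r<\theta/2$ we have $S'_{\le r}=S_{\le r}$ and
$\spn(S'_{>r})=\spn(S_{>r})$, so (N2) is inherited. For $r\ge\theta/2$ we have
$S'_{\le r}=S'$, and $\cov(S')\le(1+\eps)R\le2C(1+1/\eps)r$.
\end{proof}

\noindent\textbf{Final result.}
Let $R_j$ be the least clustering radius of an independent set of size $j$.

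\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Given a finite
pseudometric space, a matroid of rank $k\ge2$ on it, and $\eps\in(0,1]$, one can
compute in deterministic polynomial time an ordered base $s_1,\dots,s_k$ whose
prefixes $S_j$ satisfy:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item $f(S_j)\ge c\,\eps\,f(O)$ for every $j\ge2$, every independent set $O$ of
size $j$, and every diversity objective $f$ of Section~\ref{sec:obj};
\item $\cov(S_k)\le(3+\eps)R_k$, and $\cov(S_j)\le(5+\eps)R_j$ for every $j\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matroid center algorithm of Chen et al.~\cite{CLLW} gives a base $O$ with
$\cov(O)\le3R_k$. Apply Lemma~\ref{lem:cap}, with parameter $\eps/3$, to $O$ and the
net of Theorem~\ref{thm:sweep}. The result has stretch $O(1/\eps)$ and clustering
radius at most $(3+\eps)R_k$. Order it by GMM. Theorem~\ref{thm:objectives} gives
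(a). For $j<k$, two points of $S_{j+1}$ share a center in an optimal clustering with
$j$ centers, so $g_{j+1}\le2R_j$. Since $R_k\le R_j$, we get
$\cov(S_j)\le\cov(S_k)+g_{j+1}\le(5+\eps)R_j$.
\end{proof}

\section{Overlapping Groups and the Role of Matroids}\label{sec:overlap}

The matroid assumption is needed even for existence. For a set $B$, let
$\diver_j(B)$ be the largest Max-Min diversity of a $j$-subset of $B$. By
Theorems~\ref{thm:objectives} and~\ref{thm:two}, every matroid has a base that is a
$\frac16$-approximation for all the $\diver_j$ at once. The converse holds for any
constraint with a mandatory item.

\begin{theorem}\label{thm:converse}
Let $\mathcal B$ be a nonempty family of $k$-subsets of $\cU$ that all contain a
point $z$. Suppose $\mathcal B$ is not the family of bases of a matroid. Then for
every $\Lambda>1$ there is a metric in which no member of $\mathcal B$ is better
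than a $1/\Lambda$-approximation for all of $\diver_2,\dots,\diver_k$.
\end{theorem}

\begin{proof}
The subsets of the sets $B\setminus\{z\}$, for $B\in\mathcal B$, do not form a
matroid. So two of them, $I$ and $J$, have $|I|<|J|$ while no point of
$J\setminus I$ extends $I$. In particular $I\ne\emptyset$. Give weight $\Lambda^2$
to $I$, weight $\Lambda$ to $J\setminus I$, weight $0$ to $z$, and weight $1$ to all
other points. Let the distance between two distinct points be the larger of their
weights. Then $\diver_{i+1}(B)$ is the $i$-th largest weight in $B$.

For $i=|I|$ the optimum is $\Lambda^2$, and a member that does not contain $I$
scores at most $\Lambda$. For $i=|I|+1$ the optimum is at least $\Lambda$, and a
member that contains $I$ scores $1$.
\end{proof}

For example, take four items with two binary attributes, with values $00$, $11$,
$01$ and $10$. Require exactly one item with each value of each attribute, and add
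an item $z$ that alone forms a fifth group with quota one. The fair sets are
$\{z,00,11\}$ and $\{z,01,10\}$, so Theorem~\ref{thm:converse} applies. This example
uses exact quotas. It does not cover the overlapping model of~\cite{MMM}, which has
only lower bounds and no limit on the size of the selection.

\section{Related Work}

Haxell's theorem~\cite{Haxell} on independent transversals was extended to matroids
by Aharoni and Berger~\cite{AB} and made algorithmic, with some slack, by Graf and
Haxell~\cite{GH}. These results concern one conflict graph, which corresponds to
one distance scale. A fair net is a single base that carries a certificate at every
scale. Our separation of heavy and light points resembles that of large and small
items in the Santa Claus problem~\cite{BS,DRZ}.

The use of prefix sums to approximate all symmetric concave objectives at once is
due to Goel and Meyerson~\cite{GM}. The weights in Theorem~\ref{thm:converse} come
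from the classical characterization of matroids by the greedy
algorithm~\cite{Schrijver}.

Max-Sum and Sum-Min diversity have their own constant-factor algorithms under
matroid constraints~\cite{AMT,BGMS}. They are not among the objectives that we
claim for fair nets.

\section{Summary and Future Directions}

We showed that fairness over disjoint groups, and any matroid constraint, admits one
ordered selection with the guarantees of GMM for Max-Min diversity, forest and tour
objectives, and clustering, up to constant factors. The underlying object is a fair
net, whose optimal stretch is $2$. Three questions remain open here.

\smallskip\noindent\textbf{Improved bounds.}
We attain stretch $2$ in polynomial time only for a fixed number of groups. Can the
general bound of $411$ be lowered to $2+\eps$? We also do not settle whether Max-Min
alone has a polynomial-time $\frac12$-approximation with exact quotas for any number
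of groups, as asked in~\cite{MMM}.

\smallskip\noindent\textbf{Faster algorithms.}
\textsc{Net-Sweep} uses the ellipsoid method and a recursion with a large exponent,
so it is not practical. Is constant stretch possible in time close to the $O(nk)$
of GMM?

\smallskip\noindent\textbf{Problem variants.}
Ordinary nets underlie many dynamic and indexing structures. It would be useful to
maintain a fair net while points arrive and quotas change.

\end{document}
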